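# Solvability Conditions and Scale-free Linear Protocol Design for Regulated State Synchronization of Multi-agent Systems with Unlabeled Root Agents, with and without Input Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers regulated state synchronization of identical non-introspective linear agents on weighted directed networks in which every agent is reachable from a root, that is, from an agent that senses the exosystem. The roots are unlabeled: all agents run the same linear time-invariant protocol, of any order and with localized information exchange of any dimension. Without input saturation, we determine exactly when a scale-free protocol exists. The agents must be stabilizable, detectable and not exponentially unstable, and each imaginary eigenvalue must satisfy a rank condition on the Rosenbrock matrix. With input saturation, we design a protocol that achieves global synchronization for all stabilizable, detectable and neutrally stable agents. For single-input agents these three properties are also necessary, even on networks with one root. In particular, no protocol of this class exists for double integrators.

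**Key words:** Multi-agent systems, Regulated state synchronization, Scale-free protocol design, Input saturation, Solvability conditions

## 1 Introduction

A synchronization protocol for a multi-agent system (MAS) is *scale-free* if it is designed from the agent model alone and works on networks of any size and topology. This is a demanding requirement for linear protocols. Static coupling meets it only for restricted agent models [1], and fixed higher-order consensus laws lose stability on growing networks [2]. In continuous time, the dynamic protocols of [3], which use no communication, require neutral stability together with restrictions on the zeros and the relative degree.

Much more is possible when neighbors exchange protocol variables, as in [4]. In this way Liu, Saberi, Stoorvogel and Nojavanzadeh obtained scale-free designs for stabilizable and detectable agents that are not exponentially unstable [5].

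Under input saturation, earlier global results include [6] for undirected or detailed balanced graphs and [7] for single integrators on directed graphs. The work closest to ours is that of Liu, Nojavanzadeh, Saberi and Stoorvogel [8]. They gave scale-free linear observer-based protocols for global regulated synchronization of neutrally stable agents, double integrators, and a mixed class.

Problem 1 of [8] asks for one set of protocol matrices, common to all agents and depending only on the agent model. The protocols constructed there, like those of [5], use one more item. They contain terms multiplied by a label $\iota_i$, which tells agent $i$ whether its measurement involves the exosystem. This label need not be available, for instance when the exosystem is a silent target that is sensed like any other neighbor. We ask which agents can be synchronized without it. The contributions are as follows.

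- Without saturation, we give a necessary and sufficient condition for arbitrary multi-input multi-output agents (Theorems 2 and 3). Besides stabilizability, detectability and the absence of exponential instability, it requires
$$\operatorname{rank}\begin{pmatrix}s_0I-A&-B\\ C&0\end{pmatrix}\ \ge\ n+\nu(s_0)$$
at each imaginary eigenvalue $s_0$. Here $n$ is the order of the agent and $\nu(s_0)$ is the *algebraic* multiplicity.
- With saturation, we solve the global problem for all stabilizable, detectable and neutrally stable agents (Theorem 1). The protocol uses neither the labels nor the saturated inputs. It needs no condition on the zeros and no bound on the edge weights.
- For the double-integrator and mixed-case agents of [8], we prove that the problem has no solution without labels (Theorem 4). For single-input agents, the conditions of Theorem 1 are necessary and sufficient, even if only networks with one root are considered (Theorem 5).

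These results do not affect the convergence of the protocols in [8]. They show that, for two of the three agent classes, no linear redesign can remove the dependence on the labels. We do not classify the global saturated problem for all multi-input agents; see Remark 3.

### Notations and definitions

We write $\mathbb C_+$ for the open right half plane, $\overline{\mathbb C}_+$ for its closure, and $\mathbb D$ for the open unit disc. Zero counts as imaginary. A rational matrix is *stable* if it is proper and has no pole in $\overline{\mathbb C}_+$, and $\|\cdot\|_\infty$ is its $H_\infty$ norm. A matrix is *neutrally stable* if it has no eigenvalue in $\mathbb C_+$ and its imaginary eigenvalues are semisimple.

A weighted graph has weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and we say that $i$ *listens* to $j$. The Laplacian $L$ is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. Its eigenvalues lie in $\overline{\mathbb C}_+$, and $(I+L)^{-1}$ is nonnegative with unit row sums.

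## 2 Problem Formulation

Consider $N$ agents and an exosystem,
$$\dot x_i=Ax_i+B\sigma(u_i),\quad y_i=Cx_i,\qquad \dot x_r=Ax_r,\quad y_r=Cx_r,\tag{1}$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $y_i\in\mathbb R^q$, and $\sigma$ clips each component to $[-1,1]$. Put $\tilde x_i=x_i-x_r$ and $P(s)=C(sI-A)^{-1}B$.

Let $\iota_i=1$ if agent $i$ belongs to the root set $\mathscr C$, and $\iota_i=0$ otherwise. Agent $i$ receives the measurement and the localized information
$$\bar\zeta_i=\sum_ja_{ij}(y_i-y_j)+\iota_i(y_i-y_r),\qquad \hat\zeta_i=\sum_ja_{ij}(\xi_i-\xi_j).\tag{2}$$

**Definition 1.** A network, consisting of a weighted graph and a root set, is *admissible* if every agent can be reached from $\mathscr C$ along a directed path.

With $D=\operatorname{diag}(\iota_i)$, the matrix $\bar L=L+D$ of an admissible network is invertible. We consider protocols
$$\begin{aligned}\dot x_{c,i}&=A_cx_{c,i}+B_c\sigma(u_i)+C_c\bar\zeta_i+D_c\hat\zeta_i,\\ u_i&=F_cx_{c,i},\qquad \xi_i=H_cx_{c,i}+J_c\sigma(u_i),\end{aligned}\tag{3}$$
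whose matrices are real, constant and the same for all agents. The dimensions of $x_{c,i}$ and $\xi_i$ are arbitrary.

**Problem 1.** Given $(A,B,C)$, find a protocol (3) such that $\tilde x_i(t)\to0$ for all $i$, on every admissible network and for all initial conditions of the agents, the exosystem and the protocol.

**Problem 2.** Solve Problem 1 with $\sigma$ replaced by the identity.

**Remark 1.** This is Problem 1 of [8], with the term $J_c\sigma(u_i)$ added because the protocols there also transmit $\sigma(u_i)$. In [8] the objective is written as $x_i-x_j\to0$. This is equivalent, since one may add an isolated root that starts on the reference trajectory with zero protocol state. The protocol states are not required to converge, although they do in our designs.

If $A$ is Hurwitz, $u_i=0$ solves both problems. In the designs we therefore assume that $A$ has imaginary eigenvalues, and denote the distinct ones by $s_1,\dots,s_h$.

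## 3 MAS with Neutrally Stable Agents

**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ is neutrally stable.

Choose coordinates $x=(x^0,x^-)$ in which $A=\operatorname{diag}(A_0,A_-)$, with $A_0$ skew-symmetric and $A_-$ Hurwitz. Let $B_0$ and $C_0$ be the blocks of $B$ and $C$ belonging to $x^0$. Then $(A_0,B_0,C_0)$ is minimal, so $A_0-B_0B_0^T$ and $A_0-C_0^TC_0$ are Hurwitz. Define
$$f(s)=\sum_{k=1}^h\frac1{s-s_k},\qquad g=\frac f{1+f},$$
$$W(s)=B_0^T(sI-A_0+C_0^TC_0)^{-1}C_0^T,\qquad P_0(s)=B_0^T(sI-A_0)^{-1}B_0.$$
Since $\operatorname{Re}f\ge0$ on $\overline{\mathbb C}_+$, the function $g$ is stable and strictly proper. It satisfies $g(s_k)=1$, and $\operatorname{Re}(1/g)\ge1$ on $\overline{\mathbb C}_+$ wherever $g\ne0$. Moreover,
$$WC_0(sI-A_0)^{-1}=B_0^T(sI-A_0)^{-1}-B_0^T(sI-A_0+C_0^TC_0)^{-1}.\tag{4}$$
Hence the following constant is finite:
$$c=\|WP-P_0\|_\infty+3\|(1-g)WP\|_\infty .$$

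> **Protocol 1: neutrally stable agents.** Choose $0<\varepsilon\le1/(4c)$. Each agent implements
> $$\xi_i=g(s)\,(\bar\zeta_i-\hat\zeta_i),\qquad u_i=-\varepsilon\,g(s)W(s)\,\xi_i,$$
> using minimal realizations of $gI_q$ and $gW$.

**Theorem 1.** *Under Assumption 1, Protocol 1 solves Problems 1 and 2, and the protocol states tend to zero.*

*Proof of Theorem 1.* Let $\sigma$ be the saturation or the identity, and fix an admissible network. Put
$$Q=(I+L)^{-1}(I-D),\qquad M=(I+L)^{-1}\bar L=I-Q.$$
The matrix $Q$ is nonnegative with row sums at most one, and $M$ is invertible.

*Step 1: a weighted norm.* We construct a positive vector $\pi$ such that, entrywise,
$$\pi^T(I+L)>0,\qquad \pi^TM>0.\tag{5}$$
Order the strongly connected components so that $L$, and hence $M$, is block lower triangular. By the Perron–Frobenius theorem, each diagonal block has a positive left eigenvector, $\pi_k^TL_{kk}=\mu_k\pi_k^T$ with $\mu_k\ge0$. Then $\pi_k^T(I+L_{kk})>0$ and $\pi_k^TM_{kk}\ge0$. Adding a small positive multiple of $\mathbf 1^TM_{kk}^{-1}$ to $\pi_k^T$ makes both inequalities strict. Stacking the vectors $\delta^k\pi_k$ with small $\delta>0$ gives (5).

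We use the inner product $\langle x,y\rangle=\sum_i\pi_ix_i^*y_i$. By (5),
$$\operatorname{Re}\langle x,Lx\rangle\ge\tfrac12\sum_{i,j}\pi_ia_{ij}(|x_i|^2-|x_j|^2)=\tfrac12\sum_j(\pi^TL)_j|x_j|^2\ge-\tfrac12\|x\|^2.\tag{6}$$
Jensen's inequality and $\pi^TQ\le\pi^T$ give $\|Qx\|\le\|x\|$.

Let $b=(M\otimes I)\sigma(u)$. Each entry of $u-\sigma(u)$ has a nonnegative product with the corresponding entry of $b$. Indeed, in the saturated case the entries of $(Q\otimes I)\sigma(u)$ lie in $[-1,1]$. Therefore
$$\langle u,b\rangle\ge\langle\sigma(u),b\rangle=\tfrac12\big(\|b\|^2+\|\sigma(u)\|^2-\|(Q\otimes I)\sigma(u)\|^2\big)\ge\tfrac12\|b\|^2.\tag{7}$$
This is a version of the classical inequality for doubly hyperdominant matrices [9].

*Step 2: the closed loop.* We have $1+\lambda g(s)\neq0$ for $s,\lambda\in\overline{\mathbb C}_+$. So the interconnected protocols, with $\bar\zeta$ regarded as an input, have a Hurwitz system matrix. The transfer matrix from $\bar\zeta$ to $\xi$ is $H\otimes I$, where $H=g(I+gL)^{-1}$. By (6), $\|H\|_\infty\le2$ in the weighted norm. From $gHL=gI-H$ we obtain
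$$gH\bar L=\big(I-(1-g)(I+H)\big)M.$$
Let $\eta=(M\otimes I)\tilde x^0$. This identity, (4), and the stability of $(1-g)(sI-A)^{-1}$ give
$$\dot\eta=(I\otimes A_0)\eta+(I\otimes B_0)b,\qquad u=-\varepsilon\big((I\otimes B_0^T)\eta+\Delta b+d\big).\tag{8}$$
Here $\Delta$ is the causal convolution operator with the stable, strictly proper transfer matrix
$$I\otimes(WP-P_0)-(I+H)\otimes(1-g)WP,$$
so its $L_2$ gain is at most $c$. The signal $d$ decays exponentially, depends linearly on the initial state, and does not depend on $\varepsilon$.

*Step 3: convergence.* By (7) and (8),
$$\frac\varepsilon2\frac{d}{dt}\|\eta\|^2\le-\tfrac12\|b\|^2-\varepsilon\langle\Delta b+d,b\rangle.$$
Integrate, and use $\varepsilon c\le1/4$ and $\varepsilon\|d\|\|b\|\le\frac18\|b\|^2+2\varepsilon^2\|d\|^2$. This yields
$$\frac\varepsilon2\|\eta(t)\|^2+\frac18\int_0^t\|b\|^2\le\frac\varepsilon2\|\eta(0)\|^2+2\varepsilon^2\int_0^\infty\|d\|^2.\tag{9}$$
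Thus $\eta$ is bounded, $b$ and $\sigma(u)$ belong to $L_2$, and $\Delta b\to0$. By (8), $u$ is uniformly continuous, so Barbalat's lemma gives $u\to0$. Consequently $b\to0$ and $(I\otimes B_0^T)\eta\to0$. Since $A_0-B_0B_0^T$ is Hurwitz, $\eta\to0$, and hence $\tilde x^0\to0$. The remaining agent and protocol states obey Hurwitz systems with vanishing inputs. ∎

**Remark 2.** Adding an exponentially decaying signal to $\bar\zeta$ only changes $d$, so the conclusion persists. Moreover, (8) and (9) give $\sup_t\|u(t)\|\le K\varepsilon$. The constant $K$ depends on the network and on bounds for $\eta(0)$ and for the $L_2$ and supremum norms of $d$, but not on $\varepsilon$.

## 4 MAS with General Agents

For an imaginary eigenvalue $s_0$ of $A$, let $\nu(s_0)$ be its algebraic multiplicity, and put
$$r(s_0)=\operatorname{rank}\begin{pmatrix}s_0I-A&-B\\ C&0\end{pmatrix}-n.$$
Clearly $r(s_0)\le m$. If $(A,B)$ is stabilizable, the first block row has rank $n$. Then $r(s_0)$ is the dimension of the complex space of steady-state outputs
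$$\mathcal Y(s_0)=\{Cx:\ (s_0I-A)x\in\operatorname{im}B\}.$$

**Assumption 2.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, $A$ has no eigenvalue in $\mathbb C_+$, and $\nu(s_0)\le r(s_0)$ for every imaginary eigenvalue $s_0$.

We show that Problem 2 is solvable if and only if Assumption 2 holds.

### 4.1 Necessary conditions

We need a known fact from the local theory of stable polynomials (see [10]), and include its short proof.

**Lemma 1.** *Let the polynomial $p(s,w)$ have no zero in $\mathbb C_+\times\mathbb D$. Let $s_0$ be imaginary, and suppose that neither $p(\cdot,1)$ nor $p(s_0,\cdot)$ vanishes identically. Then the lowest-order homogeneous part of $p(s_0+z,1-\mu)$ is $c_0\prod_{j=1}^k(z-c_j\mu)$, with $k\ge0$ and all $c_j\ne0$. In particular, the order of $p(\cdot,1)$ at $s_0$ equals the order of $p(s_0,\cdot)$ at $1$.*

*Proof.* Substitute $s=s_0+z$ and $w=(2-\lambda)/(2+\lambda)$, so that $1-w=\lambda+O(\lambda^2)$. The resulting function is analytic at the origin and has no zero with $z,\lambda\in\mathbb C_+$. Let $k$ and $k'$ be its orders along $\lambda=0$ and $z=0$.

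By the Weierstrass and Puiseux theorems, it is locally a unit times $\prod_{j=1}^k(z-z_j(\lambda))$. Here $z_j=c_j\lambda^{\alpha_j}(1+o(1))$ with $c_j\neq0$ and $\alpha_j>0$. As $\lambda$ ranges over $\mathbb C_+$, the argument of $c_j\lambda^{\alpha_j}$ sweeps an open interval of length $\alpha_j\pi$. Since $z_j$ avoids $\mathbb C_+$, we get $\alpha_j\le1$. Thus $k'=\sum_j\alpha_j\le k$. By symmetry $k\le k'$, so every $\alpha_j$ equals one. ∎

**Theorem 2.** *If Problem 2 is solvable, then Assumption 2 holds.*

*Proof of Theorem 2.* Let (3) solve Problem 2, and let $\mathbf x_i=(\tilde x_i,x_{c,i})$ have dimension $\bar n$. The closed loop is
$$\dot{\mathbf x}_i=\mathcal A\mathbf x_i+\Gamma\sum_ja_{ij}(\mathbf x_i-\mathbf x_j)+\iota_iUV\mathbf x_i,\tag{10}$$
where
$$\mathcal A=\begin{pmatrix}A&BF_c\\0&A_c+B_cF_c\end{pmatrix},\qquad \Gamma=\begin{pmatrix}0&0\\C_cC&D_c(H_c+J_cF_c)\end{pmatrix},$$
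$$U=\begin{pmatrix}0\\C_c\end{pmatrix},\qquad V=\begin{pmatrix}C&0\end{pmatrix}.$$

*Step 1: cycles with a complex gain.* For $N\ge1$, $w\in\mathbb C$ and a pattern $\iota\in\{0,1\}^N$, consider
$$\dot{\mathbf x}_i=\mathcal A\mathbf x_i+\Gamma(\mathbf x_i-\mathbf x_{i-1})+\iota_iUV\mathbf x_i\quad(1\le i\le N),\qquad \mathbf x_0=w\mathbf x_N.\tag{11}$$
We claim that if $w\in\mathbb D$, then $\tilde x_i\to0$ along every solution. This includes the pattern $\iota=0$.

For large $k$ we can write $w=\sum_{j=0}^{k-1}\gamma_j\omega^j$, where $\omega$ is a primitive $k$th root of unity, $\gamma_j\ge0$ and $\sum_j\gamma_j<1$. Take $k$ directed paths with unit weights and root pattern $\iota$. Index their agents by $(i,l)$, with $l$ modulo $k$. Add one root that listens to nobody and is at rest.

Let $(1,l)$ listen to $(N,l+j)$ with weight $\gamma_j$, and to the additional root with weight $1-\sum_j\gamma_j$. A self-loop contributes nothing and is omitted. This network is admissible. If $(\mathbf x_i)$ solves (11), then the real and imaginary parts of $\mathbf x_{(i,l)}=\omega^l\mathbf x_i$ solve (10) on it. This proves the claim.

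*Step 2: zero-free polynomials.* Let $\mathcal A_{\iota,w}$ be the system matrix of (11), and put $p_\iota(s,w)=\det(sI-\mathcal A_{\iota,w})$. Then
$$\begin{aligned}p_\iota/p_0&=\det\big(I-(I\otimes V)(sI-\mathcal A_{0,w})^{-1}(D\otimes U)\big),\\ p_0/p_\iota&=\det\big(I+(I\otimes V)(sI-\mathcal A_{\iota,w})^{-1}(D\otimes U)\big).\end{aligned}\tag{12}$$
By Step 1, for fixed $w\in\mathbb D$ neither function has a pole in $\overline{\mathbb C}_+$.

Write $p_\iota/p_0=\tilde p_\iota/\tilde p_0$ with coprime polynomials in $(s,w)$, monic in $s$. Any zero of one of them in $\overline{\mathbb C}_+\times\mathbb D$ is then a zero of the other. Coprime polynomials in two variables have finitely many common zeros. On the other hand, one zero in this set would give infinitely many, by Rouché's theorem in $w$ as $s$ moves into $\mathbb C_+$. Hence
$$\tilde p_0\text{ and }\tilde p_\iota\text{ have no zero in }\overline{\mathbb C}_+\times\mathbb D.\tag{13}$$

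*Step 3: one agent.* An isolated root is regulated from every initial state. So $A$ has no uncontrollable mode in $\overline{\mathbb C}_+$. It has no unobservable mode there either, since such a mode would leave the protocol at rest.

For $N=1$, put $\phi=p_1/p_0=\tilde p_1/\tilde p_0$. The upper left $n\times n$ block $\Xi(s)$ of $(sI-\mathcal A-UV)^{-1}$ has no pole in $\overline{\mathbb C}_+$, again because an isolated root is regulated. The Schur complement formula gives
$$\det\Xi(s)=\frac{\det(sI-A_c-B_cF_c)}{\det(sI-\mathcal A-UV)}=\frac1{\det(sI-A)\,\phi(s,1)}.$$
Thus an eigenvalue of $A$ in $\overline{\mathbb C}_+$ of algebraic multiplicity $\nu$ is a pole of $\phi(\cdot,1)$ of order at least $\nu$. By (13) and continuity of roots, $\tilde p_0(\cdot,1)$ has no zero in $\mathbb C_+$. So $A$ has no eigenvalue in $\mathbb C_+$.

Now fix an imaginary eigenvalue $s_0$. Lemma 1, applied to $\tilde p_0$ and $\tilde p_1$, shows that
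$$\phi(s_0,\cdot)\text{ has a pole of order at least }\nu(s_0)\text{ at }w=1.\tag{14}$$
It remains to bound this order by $r(s_0)$.

*Step 4: a trace bound from the root patterns.* For $j=0,1$, put
$$R_j(s)=(sI-\mathcal A-\Gamma-jUV)^{-1},\qquad S_j(s)=-R_j(s)\Gamma.$$
Fix $s\in\mathbb C_+$ at which both inverses exist. Block elimination in (11) gives
$$p_\iota(s,w)=p_\iota(s,0)\det(I-wS_{\iota_N}\cdots S_{\iota_1}).$$
By (13), the matrices $S_{\iota_N}\cdots S_{\iota_1}$ and $S_0^N$ have the same eigenvalues of modulus greater than one, with multiplicities. Therefore
$$\big|\operatorname{tr}(S_{\iota_N}\cdots S_{\iota_1})-\operatorname{tr}S_0^N\big|\le2\bar n\tag{15}$$
for every $N$ and every pattern.

For $N\ge1$ define the $q\times q$ matrix $\tau_N=VS_0^NR_1U$. Since $S_1-S_0=R_1UVS_0$,
$$\operatorname{tr}(\tau_{N_1}\cdots\tau_{N_k})=\operatorname{tr}\prod_{j=1}^k\Big((S_1-S_0)S_0^{N_j-1}\Big).$$
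The product expands into $2^k$ words of equal length whose signs sum to zero. By (15),
$$|\operatorname{tr}(\tau_{N_1}\cdots\tau_{N_k})|\le2^{k+1}\bar n.\tag{16}$$

Consider (11) with $w=0$ and the pattern $(1,0,\dots,0)$ of length $N+1$. Start agent 1 from the columns of $U$ and the other agents from zero. Then $\tau_N=CX_N$, where $X_N$ is the Laplace transform of $\tilde x_{N+1}$. By Step 1, $X_N$ has no pole at $s_0$. The agent equation shows that $(sI-A)X_N$ has range in $\operatorname{im}B$. By continuity, (16) holds at $s_0$, and
$$\operatorname{im}\tau_N(s_0)\subset\mathcal Y(s_0)\quad\text{for all }N\ge1.\tag{17}$$

*Step 5: the order of the pole.* For generic $s$ we have the identity of power series in $w$
$$\frac{\phi(s,w)}{\phi(s,0)}=\frac{\det(I-wS_1)}{\det(I-wS_0)}=\det\Big(I-\sum_{N\ge1}w^N\tau_N(s)\Big).$$
By (13) and Step 4, the coefficients of the two outer expressions are continuous at $s_0$. So these expressions agree at $s_0$ as formal power series.

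Let $\tau(w)=\sum_Nw^N\tau_N(s_0)$, and let $e_k(w)$ be the sum of its principal minors of size $k$. By (16), the scalar series $\operatorname{tr}\tau(w)^k$ converges in $\mathbb D$, with modulus at most $2^{k+1}\bar n(1-|w|)^{-k}$. Newton's identities then give $e_k(w)=O((1-|w|)^{-k})$. By (17), $e_k=0$ for $k>r(s_0)$. Hence
$$\phi(s_0,w)=\phi(s_0,0)\sum_{k=0}^{r(s_0)}(-1)^ke_k(w)=O\big((1-|w|)^{-r(s_0)}\big).$$
Letting $w\uparrow1$ and comparing with (14) gives $\nu(s_0)\le r(s_0)$. ∎

### 4.2 Protocol design

The rank condition allows a multiple pole to be spread over several channels, each of which sees a simple pole. Write $\nu_k=\nu(s_k)$ and $\bar\nu=\max_k\nu_k$.

**Lemma 2.** *Under Assumption 2, there are real stable rational matrices $X$ and $Y$ such that $XPY$ is upper triangular of size $\bar\nu$. The poles in $\overline{\mathbb C}_+$ of its $j$th diagonal entry $P_j$ are simple, and are exactly the $s_k$ with $\nu_k\ge j$.*

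*Proof.* Let $\rho$ be the normal rank of $P$, and put $z=s-s_k$. The local Smith–McMillan form provides $X_k$ and $Y_k$, analytic at $s_k$, with
$$X_kPY_k=\operatorname{diag}(z^{-\kappa_1},\dots,z^{-\kappa_\rho}),\qquad\kappa_1\ge\dots\ge\kappa_\rho.$$
Since $s_k$ is a controllable and observable eigenvalue, two standard facts apply [11]. The positive $\kappa_j$ are the sizes of the Jordan blocks of $A$ at $s_k$. The number of negative $\kappa_j$ is the drop in rank of the Rosenbrock matrix from its normal rank $n+\rho$.

So exactly $r(s_k)\ge\nu_k$ exponents are nonnegative. The first $\nu_k$ diagonal entries therefore form the Smith–McMillan form of $(zI-J_k)^{-1}$, where $J_k$ is the nilpotent Jordan matrix with the same block sizes. After changing $X_k$ and $Y_k$, we may assume
$$X_kPY_k=G_k:=\operatorname{diag}\big((zI-J_k)^{-1},z^{-\kappa_{\nu_k+1}},\dots,z^{-\kappa_\rho}\big).$$
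This matrix is upper triangular and has a meromorphic inverse. Its last $\rho-\nu_k$ diagonal entries are analytic. Choose these data real at $0$ and conjugate at conjugate points.

By Hermite interpolation, for any integer $\kappa$ there are real stable $X$ and $Y'$ such that $G=XPY'$ satisfies $G=G_k+O(z^\kappa)$ at every $s_k$. Let $E$ be the strictly lower triangular part of $G$, so that $E=O(z^\kappa)$. For large $\kappa$, the matrix $G$ is invertible and $G^{-1}E$ is analytic at every $s_k$.

Choose a real stable scalar $\psi$, nonzero at every $s_k$, such that $\psi G^{-1}E$ is stable. Put $Y=\psi Y'(I-G^{-1}E)$. Then $XPY=\psi(G-E)$ is upper triangular with the required diagonal. Finally, keep the first $\bar\nu$ rows of $X$ and columns of $Y$. ∎

> **Protocol 2: general agents.**
> - Compute $X$, $Y$ and $P_1,\dots,P_{\bar\nu}$ as in Lemma 2.
> - For each $j$, design Protocol 1 for a minimal realization of $P_j$, with any permitted gain $\varepsilon_j$. Agent $i$ runs it with the $j$th entry of $X(s)\bar\zeta_i$ as its measurement, and calls the output $v_{ij}$.
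> - Apply $u_i=Y(s)(v_{i1},\dots,v_{i\bar\nu})^T$. Realize $X$ minimally. Realize $Y$ as $(A_Y,B_Y/\varepsilon_0,\varepsilon_0C_Y,D_Y)$, where $(A_Y,B_Y,C_Y,D_Y)$ is minimal and $\varepsilon_0>0$ is arbitrary.

**Theorem 3.** *Under Assumption 2, Protocol 2 solves Problem 2 for every permitted choice of its parameters, and the protocol states tend to zero. Moreover, given an admissible network and a bounded set of initial values of $(\tilde x_i,x_{c,i})$, the parameters can be chosen so that no actuator saturates from that set.*

*Proof of Theorem 3.* Fix an admissible network. Let $-\mathcal K_j(s)$ be the $N\times N$ transfer matrix of the $j$th copy of Protocol 1, including the factor $\bar L$ from the measurement. The interconnected protocols have a Hurwitz system matrix, and $XPY$ is triangular. So the closed-loop characteristic polynomial is a Hurwitz polynomial times
$$\det(sI-A)^N\prod_{j=1}^{\bar\nu}\det(I+P_j\mathcal K_j).$$
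By Theorem 1, the $j$th factor of the product is a ratio of Hurwitz polynomials divided by $\prod_{k:\,\nu_k\ge j}(s-s_k)^N$. These denominators cancel exactly the imaginary roots of $\det(sI-A)^N$. Hence the closed loop is Hurwitz.

For the second statement, let $v_j$ collect the Laplace transforms of $v_{1j},\dots,v_{Nj}$ in the unsaturated loop. The measurement entering loop $j$ has the form $\bar L(P_jv_j+d_j)$. Here $d_j$ consists of free responses and of the contributions of the $v_l$ with $l>j$. By downward induction, $d_j$ is linear in the initial state and independent of $\varepsilon_1,\dots,\varepsilon_j$.

Both $v_j$ and $P_jv_j+d_j$ are stable. So the poles of $d_j$ in $\overline{\mathbb C}_+$ are simple and are poles of $P_j$. Thus $d_j$ is a free response of $N$ copies of $P_j$ plus an exponentially decaying signal. Remark 2 gives
$$\sup_{i,t}|v_{ij}(t)|\le K_j\varepsilon_j$$
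on the given bounded set, with $K_j$ independent of $\varepsilon_1,\dots,\varepsilon_j$.

First choose $\varepsilon_0$ so that the entries of the free response of $Y$ have modulus at most $1/2$. Then choose $\varepsilon_{\bar\nu},\dots,\varepsilon_1$, in this order, so that the same holds for its forced response. Then $\sigma(u_i)=u_i$ at all times. ∎

## 5 MAS with Saturated Agents That Are Not Neutrally Stable

### 5.1 Double-integrator and mixed-case agents

**Theorem 4.** *Let $B$ have full column rank. If a protocol (3) gives $\tilde x\to0$ for all initial conditions on a given network with saturation, it also does so without saturation. Hence Problem 1 is solvable only if Assumption 2 holds. In particular, neither problem is solvable if an imaginary eigenvalue has algebraic multiplicity greater than $m$.*

In the double-integrator and mixed classes of [8], the agents are controllable and the eigenvalue zero has geometric multiplicity $m$. This forces $\operatorname{rank}B=m$. As soon as one double integrator is present, $\nu(0)>m$ and Theorem 4 applies.

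*Proof of Theorem 4.* Write the saturated closed loop as $\dot{\mathbf x}=\mathcal F\mathbf x+\mathcal G\sigma(u)$, $u=\mathcal H\mathbf x$. Since $\tilde x\to0$ and $B$ is injective,
$$\int_t^{t+\theta}\sigma(u)\to0\quad\text{as }t\to\infty,\text{ uniformly for }\theta\in[0,1].\tag{18}$$
Integration by parts then gives $u(t+\theta)=\mathcal He^{\mathcal F\theta}\mathbf x(t)+o(1)$, uniformly in $\theta$.

Suppose that some component of $u$ does not tend to zero. Along a sequence $t_k\to\infty$, that component of $\mathcal He^{\mathcal F\theta}\mathbf x(t_k)$ equals $\beta_k\psi_k(\theta)$, where $\beta_k\ge\beta>0$ and $\max_{[0,1]}|\psi_k|=1$. The $\psi_k$ lie in a finite-dimensional space, so we may assume that they converge uniformly to some $\psi$.

Take an interval on which $|\psi|>1/2$. For large $k$, the corresponding component of $\sigma(u(t_k+\theta))$ has constant sign there and modulus at least $\min(1,\beta/4)$. This contradicts (18). Hence $u\to0$, and every solution is eventually unsaturated.

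Let $\mathcal W$ be the subspace of initial states from which the unsaturated loop gives $\tilde x\to0$. We have shown that every saturated solution lies in $\mathcal W$ at some integer time. The saturated flow consists of homeomorphisms. If $\mathcal W$ were proper, the state space would be a countable union of closed nowhere dense sets, contrary to Baire's theorem. The remaining statements follow from Theorem 2 and $r(s_0)\le m$. ∎

### 5.2 Single-input agents

The proof of Theorem 2 uses networks with many roots. For single-input agents, one root is enough.

**Theorem 5.** *Let $m=1$. Each of Problems 1 and 2 is solvable if and only if Assumption 1 holds. This remains true if the problems are restricted to admissible networks with exactly one root.*

*Proof of Theorem 5.* Sufficiency is Theorem 1, and the case $B=0$ is trivial. By Theorem 4, it remains to consider a protocol that works without saturation on all admissible networks with one root. We use the notation of the proof of Theorem 2.

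Step 1 with $\iota=0$ needs only one root. So the first identity in (12), with $N=1$, still shows that $\tilde p_0$ has no zero in $\overline{\mathbb C}_+\times\mathbb D$. Step 3 then gives stabilizability, detectability and the absence of eigenvalues in $\mathbb C_+$.

Suppose that an imaginary eigenvalue $s_0$ has $\nu(s_0)\ge2$. By Step 3, $\phi(\cdot,1)$ has a pole of order at least two at $s_0$. Apply Lemma 1 to $\tilde p_0$. The lowest-order part of $\tilde p_1$ at $(s_0,1)$ must then have degree at least two less than that of $\tilde p_0$. Hence, for an integer $\beta\ge2$,
$$\varepsilon^\beta\phi(s_0+\varepsilon z,1-\varepsilon\mu)\to\Phi(z,\mu)\quad\text{as }\varepsilon\downarrow0.\tag{19}$$
Here $\Phi\neq0$ is rational and homogeneous of degree $-\beta$, with denominator $\prod_j(z-c_j\mu)$ and all $c_j\ne0$. The convergence is locally uniform where this denominator is nonzero.

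Put $F(z)=\Phi(z,1)-\Phi(z,2)$. Since $\Phi(1,\cdot)$ is analytic at zero, $F(z)=O(z^{-\beta-1})$ at infinity.

Also $F\not\equiv0$. Otherwise, homogeneity would make the finite pole set of $\Phi(\cdot,1)$ invariant under doubling. That set does not contain zero, so it would be empty. As $\Phi(\cdot,1)$ vanishes at infinity, this would force $\Phi=0$.

Thus $F$ has a zero of order at least three at infinity, and it takes every sufficiently small nonzero value in $\mathbb C_+$. Fix a large $\gamma>0$ such that $1+\gamma F$ has a zero in $\mathbb C_+$ away from the points $c_j$ and $2c_j$.

Next put $T(s,\lambda)=-V(sI-\mathcal A-\lambda\Gamma)^{-1}U$. Its range lies in that of the column $P(s)$, so
$$\phi(s,1-\lambda)=\det(I+T(s,\lambda))=1+\operatorname{tr}T(s,\lambda).$$
Let $Ax=s_0x$ with $x\ne0$, and let $\mathbf x=(x,0)$. Then
$$(sI-\mathcal A-\Gamma)\mathbf x=(s-s_0)\mathbf x-UCx.$$
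Multiply by $V(sI-\mathcal A-\Gamma)^{-1}$, which has no pole at $s_0$ by Step 1. This gives $T(s_0,1)Cx=Cx\neq0$. As $T$ has rank at most one, $\phi(s_0,0)=2$.

Now consider four agents, with agent 1 as the only root:

- agent 2 listens to agent 1 with weight $\varepsilon$;
- agent 3 listens to agent 2 with weight $2\varepsilon$;
- agent 4 listens to agent 1 with weight $\delta$;
- agent 1 listens to agents 3 and 4 with weights $\theta$ and $1-\theta$, where $\theta=\gamma\varepsilon^{\beta-1}$.

Let $\Omega_\delta(s)$ be the closed-loop characteristic polynomial divided by the one obtained with $\iota_1=0$. For $\delta>0$ the network is admissible. As in (12), $1/\Omega_\delta$ is then analytic in $\mathbb C_+$. Off a finite set, $1/\Omega_\delta\to1/\Omega_0$ locally uniformly as $\delta\downarrow0$. By the maximum principle, $\Omega_0$ has no zero in $\mathbb C_+$.

For $\delta=0$, agent 4 drops out of this ratio. The remaining $3\times3$ block $L'$ of the Laplacian satisfies
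$$\big[(\lambda I-L')^{-1}\big]_{11}=\frac{(\lambda-\varepsilon)(\lambda-2\varepsilon)}{(\lambda-1)(\lambda-\varepsilon)(\lambda-2\varepsilon)+2\theta\varepsilon^2}=\sum_{j=1}^3\frac{b_j}{\lambda-\lambda_j}.$$
Here $\sum_jb_j=1$, and as $\varepsilon\downarrow0$,
$$\lambda_1\sim\varepsilon,\quad\lambda_2\sim2\varepsilon,\quad\lambda_3\to1,\qquad b_1\sim2\theta\varepsilon,\quad b_2\sim-2\theta\varepsilon,\quad b_3\to1.$$
Diagonalizing $L'$ and using the common range of the matrices $T(s,\lambda_j)$, we get
$$\Omega_0(s)=\det\Big(I+\sum_jb_jT(s,\lambda_j)\Big)=\sum_jb_j\,\phi(s,1-\lambda_j).$$
By (19), $\Omega_0(s_0+\varepsilon z)\to2(1+\gamma F(z))$ uniformly near the chosen zero. Hurwitz's theorem gives a zero of $\Omega_0$ in $\mathbb C_+$ for small $\varepsilon$, which is a contradiction. So all imaginary eigenvalues are simple. ∎

**Remark 3.** With several inputs, neutral stability is not necessary for Problem 1. Consider $\dot x^1=x^2+\sigma(u^1)$, $\dot x^2=\sigma(u^2)$, $y=x$, and apply Protocol 1 for a single integrator to each channel. The second channel converges, and does so exponentially because it is eventually linear. Then $\tilde x^1+\int_t^\infty\tilde x^2$ is a single integrator measured with an exponentially decaying error, and Remark 2 applies. Beyond Theorem 4, we leave Problem 1 open for general multi-input agents that are not neutrally stable.

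## 6 Examples

**Example 1: a non-minimum-phase agent.** Take a minimal realization of $P(s)=(1-s)/(s(s+1))$ with $A_0=0$ and $B_0=C_0=1$. Then $g=W=1/(s+1)$ and
$$WP-P_0=-\frac{s+3}{(s+1)^2},\qquad(1-g)WP=\frac{1-s}{(s+1)^3},$$
so $c=6$. By Theorem 1, the protocol
$$\dot\xi_i=-\xi_i+\bar\zeta_i-\hat\zeta_i,\qquad u_i=-\frac1{24(s+1)^2}\,\xi_i$$
achieves global regulated synchronization under saturation on every admissible network.

**Example 2: the agents simulated in [8].** The double integrator has $\nu(0)=2$ and $r(0)=1$, with either position or full-state coupling. The mixed-case agent of order seven has $\nu(0)=5$ and $r(0)\le3$. By Theorem 4, no protocol (3) is scale-free for either agent, with or without saturation.

**Example 3: an auxiliary channel.** Take a minimal realization of $P=\operatorname{diag}(1/s^2,\,1/(s+1))$. Then $\nu(0)=r(0)=2$, and Lemma 2 holds with
$$X=\frac1{s+1}\begin{pmatrix}1&0\\s&-(s+1)\end{pmatrix},\qquad Y=\frac1{s+1}\begin{pmatrix}s&1\\1&0\end{pmatrix},$$
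$$XPY=\frac1{(s+1)^2}\begin{pmatrix}1/s&1/s^2\\0&1/s\end{pmatrix}.$$
So one decoupled stable channel, sensed through (2), makes Problem 2 solvable for the double integrator, although no number of exchanged variables does. By Theorems 2 and 3, a chain of $k$ integrators needs exactly $k-1$ such channels.
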